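\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{observation}[proposition]{Observation}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Span}{\operatorname{span}}

\title{\bf The Leaves of the Data Foliation:\\
a Chow--Rashevskii theorem for ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

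\begin{document}
\maketitle

\noindent{\bf Abstract.}
A ReLU classifier with $C$ classes defines, through its Data Information Matrix (DIM), a distribution of rank at most $C-1$ on the data space $\R^d$. Novelli, Tron, Latini and Fioresi showed that, for generic weights, this distribution is not smooth unless it is constant. We determine exactly where smoothness fails, and we prove that integrability fails as well. Let $d\ge2$ and $C\geq 3$, and consider the region where each hidden layer has at least two positive neurons. For generic weights and arbitrary biases, the points that can be reached from $x$ in this region, along paths tangent to the distribution, form an open subset of an affine subspace. These sets are the leaves of a smooth singular foliation, which depends neither on the output layer nor on the number of classes. If $a_k$ neurons of the $k$-th hidden layer are active at $x$, the distribution has rank $\min(d,a_1,\dots,a_L,C-1)$, whereas the leaf has dimension at least $\min(d,a_1,\dots,a_L)$. This bound is sharp. For wide Gaussian networks, with high probability, any two points of the data space are joined by a tangent path.

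\section{Introduction}\label{intro}

One way to study the manifold hypothesis is to let a trained classifier select the relevant directions in the data space. The gradients of the $C$ class probabilities span the image of the Data Information Matrix (DIM), and so define a distribution $\cD$ of rank at most $C-1$. Grementieri and Fioresi \cite{gf} proved that, for a ReLU network, $\cD$ is integrable near the points where the network is smooth. They joined MNIST images by approximately \emph{horizontal} paths, that is, paths tangent to $\cD$, and proposed that the data lie on one leaf of dimension at most $C-1$. Tron and Fioresi \cite{tf} showed that the singular points form a null set, and found numerically that involutivity distinguishes ReLU from GeLU and sigmoid networks. The leaves are studied by moving frames in \cite{cartan}. For the complementary directions, along which the output is constant, see \cite{bm}.

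The integrability results in these works hold away from the \emph{walls}, where some neuron changes state. The walls are the subject of the recent paper of Novelli, Tron, Latini and Fioresi \cite{ntlf}. Its main theorem \cite[Thm.~3.2 and App.~A]{ntlf} says that, for generic weights, $\cD$ is non smooth provided it is non constant. The authors then set $\cD$ equal to zero on a finite union of hyperplanes and obtain a smooth integrable distribution $\widehat\cD$, whose leaves do not cross these hyperplanes. This leaves open where exactly $\cD$ is non smooth, and whether the leaves on the two sides of a wall fit together into bent leaves of the same dimension.

Our purpose is to strengthen the theorem of \cite{ntlf} by answering both questions. We give an exact criterion for smoothness at every point (Thm.~\ref{smooth-thm}). We then show that in rank at least two there are no bent leaves. A horizontal path can gain a new direction by crossing a wall and coming back, and these directions accumulate until they include all those seen by the last hidden layer (Thm.~\ref{main}). The sets swept out by horizontal paths still form a singular foliation, but their dimension is governed by the hidden layers and not by $C$.

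This is an analogue of the theorems of Chow--Rashevskii \cite{chow,rash} and Stefan--Sussmann \cite{stefan,sussmann}. Those theorems, and the nonsmooth version in \cite{rs}, do not apply here: $\cD$ is discontinuous on the walls, and Lie brackets give nothing new elsewhere. It is known in control theory that a discontinuous change of dynamics can create controllability, and tests for it are given in \cite{gb} for stratified systems and in \cite{hybrid} for hybrid systems. We argue directly, since we need the orbits themselves, also at points where arbitrarily many walls meet.

The plan of the paper is the following.

In Sec.~\ref{prelim} we fix the notation and define generic weights.

In Sec.~\ref{distr-sec} we state the smoothness criterion. It is proved in App.~\ref{gen-app}, together with the algebraic facts needed later.

In Sec.~\ref{int-sec} we state and prove the main theorem, apply it to Gaussian networks and show that it is sharp. The local analysis of horizontal paths is carried out in App.~\ref{path-app}.

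\section{Preliminaries on the Data Information Matrix}\label{prelim}

We consider a fully connected network with $L\geq1$ hidden layers of widths $n_1,\dots,n_L$ and $C\ge2$ classes:
$$
h^0(x)=x\in\R^d,\qquad z^k=W_kh^{k-1}+b_k,\qquad h^k=\ReLU(z^k),\qquad s=W_{L+1}h^L+b_{L+1}.
$$
The score function of \cite{ntlf} is the case $b_k=0$. For $p=\mathrm{softmax}(s)$, the DIM and the \emph{DIM distribution} are \cite{gf}
$$
D(x)=\sum_{i=1}^Cp_i\,\nabla_x\log p_i\,(\nabla_x\log p_i)^T,\qquad
\cD_x=\im D(x)=\Span\{\nabla_xp_1,\dots,\nabla_xp_C\}.
$$
As in \cite{ntlf}, gradients are computed by the chain rule with $\ReLU'(0)=1$. We have $s_i-s_C=\log p_i-\log p_C$, and $p$ is a smooth function of these differences. Hence
$$
\cD_x=\Span\{\nabla_x(s_i-s_C)\mid 1\le i\le C-1\}.
$$

Let $V_0$ be the set of the $d$ inputs, $V_k$ the set of neurons of the $k$-th hidden layer, and $V_{L+1}$ the set of the $C-1$ outputs $s_i-s_C$. We call all of these neurons, and write $w_{\nu\mu}$ for the weight from $\mu\in V_{k-1}$ to $\nu\in V_k$. The weights into $V_{L+1}$ are differences of rows of $W_{L+1}$, so they too take arbitrary values. For a set $T$ of neurons we put $T_k=T\cap V_k$ and $T_{<k}=\bigcup_{j<k}T_j$.

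A \emph{pattern} is a set $\sigma$ of neurons containing $V_0\cup V_{L+1}$. Replace the ReLU by the identity at the hidden neurons in $\sigma$, and by zero at the others. Each preactivation $z_\nu$ then becomes an affine function $z^\sigma_\nu$, whose gradient $g^\sigma_\nu$ is given by
\begin{equation}\label{rec}
g^\sigma_\nu=e_\nu\quad(\nu\in V_0),\qquad
g^\sigma_\nu=\sum_{\mu\in\sigma_{k-1}}w_{\nu\mu}\,g^\sigma_\mu\quad(\nu\in V_k,\ k\geq1).
\end{equation}
Let $J_\sigma$ be the matrix with rows $g^\sigma_\nu$, $\nu\in V_{L+1}$, and put
$$
N^\sigma(T)=\Span\{g^\sigma_\nu\mid\nu\in T\},\qquad
\cD^\sigma=N^\sigma(V_{L+1})=\im J_\sigma^T,\qquad \cF^\sigma=N^\sigma(\sigma_L).
$$

A hidden neuron $\nu$ is \emph{active} at $x$ if $z_\nu(x)\geq0$, and \emph{positive} if $z_\nu(x)>0$. The active neurons define a pattern $\sigma(x)$. We set $a_k(x)=|\sigma(x)_k|$, so that $a_0=d$ and $a_{L+1}=C-1$. We denote by $Z(x)$ the set of hidden neurons with $z_\nu(x)=0$, and by $\cW=\{x\mid Z(x)\ne\emptyset\}$ the union of the walls. By continuity,
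\begin{equation}\label{near}
Z(x')\subset Z(x),\qquad \sigma(x)\setminus Z(x)\subset\sigma(x')\subset\sigma(x)\qquad\text{for $x'$ near $x$.}
\end{equation}
We have $\cD_x=\cD^{\sigma(x)}$. The space $\cF_x=\cF^{\sigma(x)}$ is the row space of the Jacobian of the feature map $h^L$, and
$$
\cD_x\subset\cF_x\subset R:=\im W_1^T.
$$

\begin{definition}\label{gen-def}
Consider the square matrices of order at most $d$ in which every entry is some scalar product $g^\sigma_\mu\cdot g^\tau_\nu$. Their determinants are finitely many polynomials in the weights. The weights are \emph{generic} if each of these polynomials that is not identically zero takes a nonzero value at them.
\end{definition}

The non generic weights lie in a proper algebraic subset, which is closed and has measure zero. No condition is imposed on the biases.

\section{The non-smooth points of the DIM distribution}\label{distr-sec}

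A distribution is \emph{smooth near $x$} if finitely many smooth vector fields span it on a neighbourhood of $x$. Its rank may vary. To state the criterion we need the size and the position of the first bottleneck of the network:
$$
\rho(x)=\min_{0\le k\le L+1}a_k(x),\qquad \kappa(x)=\min\{k\mid a_k(x)=\rho(x)\}.
$$

\begin{theorem}\label{smooth-thm}
Let the weights be generic and the biases arbitrary. For every $x\in\R^d$ we have $\dim\cD_x=\rho(x)$, and the following are equivalent.
\begin{enumerate}
\item[(a)] $\cD$ is spanned near $x$ by finitely many continuous vector fields.
\item[(b)] $\cD$ is smooth near $x$.
\item[(c)] $\cD$ is constant near $x$.
\item[(d)] Either $\rho(x)=0$, or $\rho$ is constant near $x$ and $Z(x)_k=\emptyset$ for all $k\le\kappa(x)$.
\end{enumerate}
In particular, $\cD$ is smooth on $\R^d$ if and only if $\cD\equiv0$ or $\cD\equiv\R^d$.
\end{theorem}

\begin{proof}
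The proof is given in App.~\ref{gen-app}.
\end{proof}

\begin{remark}
The last assertion contains the main theorem of \cite{ntlf}. On an open set where $d$ and $a_1,\dots,a_L$ all exceed $C-1$, the criterion says that the non smooth points are exactly the points of $\cW$.
\end{remark}

The next observation introduces the space of directions that will be available near a wall.

\begin{observation}\label{E-obs}
Define
$$
\cE_y=\cD_y+N^{\sigma(y)}(Z(y)).
$$
By Lemma~\ref{switch}, this space is unchanged if we alter $\sigma(y)$ inside $Z(y)$. So (\ref{near}) gives
\begin{equation}\label{usc}
\cD_x\subset\cE_x\subset\cE_y\qquad\text{for $x$ near $y$.}
\end{equation}
\end{observation}

\section{Integrability and horizontal paths}\label{int-sec}

In this section $d\geq2$ and $C\geq3$. We work in the open set
$$
\Omega=\{x\in\R^d\mid\text{every hidden layer has at least two positive neurons at }x\}.
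$$
For generic weights, a point outside $\cW$ lies in $\Omega$ exactly when $\dim\cD_x\geq2$.

\begin{definition}
A Lipschitz path $\gamma$ is \emph{horizontal} if $\dot\gamma(t)\in\cD_{\gamma(t)}$ for almost every $t$. For $U$ open and $x\in U$, the \emph{orbit} $O_U(x)$ is the set of points joined to $x$ by a horizontal path in $U$. Its \emph{direction} is
$$
E_U(x)=\sum_{y\in O_U(x)}\cE_y .
$$
A horizontal path is \emph{admissible} if it has an endpoint in $\cW$, or if it is a finite polygon meeting $\cW$ in finitely many points.
\end{definition}

\begin{theorem}\label{main}
Let $d\geq2$ and $C\geq3$. Let the weights be generic and the biases arbitrary.
\begin{enumerate}
\item Let $U\subset\Omega$ be open. Then $E_U$ is a smooth integrable distribution on $U$, and its leaves are the orbits. Each $O_U(x)$ is an open subset of the affine space $x+E_U(x)$, and any two of its points are joined by an admissible path in $U$. If $T$ is the set of hidden neurons that vanish somewhere on $O_U(x)$, then
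\begin{equation}\label{E-formula}
E_U(x)=\cD_x+N^{\sigma(x)}(T),\qquad
\dim E_U(x)=\min_{0\le k\le L+1}\bigl(|\sigma(x)_k\cup T_k|+|T_{<k}|\bigr).
\end{equation}

\item For all $x\in\Omega$ we have $\cF_x\subset E_\Omega(x)\subset R$. Hence
$$
\min\{d,a_1(x),\dots,a_L(x)\}\le\dim O_\Omega(x)\le\min\{d,n_1\}.
$$
Moreover $E_\Omega(x)=R$, unless the orbit contains a point where some hidden layer has only two active neurons.

\item The orbits in $\Omega$ depend only on the hidden layers. They are the same for any two generic networks with the same hidden layers and with $C\ge3$ and $C'\geq3$ classes.

\item If $\R^d\setminus\Omega$ lies in a compact convex set $K$, possibly empty, then $U=\R^d\setminus K$ is a single orbit.
\end{enumerate}
\end{theorem}

By part 1, two points of an orbit that lie outside $\cW$ are joined by a polygon which spends no time on the walls. The growth of dimension is therefore not an effect of the convention for $\ReLU'(0)$.

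The proof rests on the following proposition, established in App.~\ref{path-app}.

\begin{proposition}\label{orbit-prop}
Assume the hypotheses of Thm.~\ref{main}. Let $U\subset\Omega$ be open, $x\in U$, $O=O_U(x)$ and $E=E_U(x)$.
\begin{enumerate}
\item[(a)] For each $y\in O$ there is a constant $q$ such that all pairs $(x',y')$ close enough to $(x,y)$, with $x'-y'\in E$, are joined in $U$ by admissible paths of length at most $q$.
\item[(b)] $O$ is an open subset of $x+E$.
\item[(c)] $E_U(x')\supset E$ for $x'$ near $x$.
\item[(d)] The closure of $O$ contains an orbit $O'=O_U(x')$ which is closed in $U$. Its direction $E'$ is contained in $E$, and $O'$ is a connected component of $U\cap(x'+E')$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Thm.~\ref{main}]
\emph{Part 1.} The assertions on openness and admissible paths are in Prop.~\ref{orbit-prop}. Write $O=O_U(x)$ and $E=E_U(x)$. Since $O$ is connected, the patterns occurring on $O$ agree outside $T$. By Lemma~\ref{switch}, the spaces $N_k=N^\sigma(T_{<k})$ and $\cD^\sigma+N^\sigma(T)$ are the same for all these patterns. Hence $E\subset\cD_x+N_{L+1}$.

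Conversely $N_1=0$, and we assume inductively that $N_k\subset E$. A neuron $\nu\in T_k$ vanishes at some $y\in O$, so $g_\nu^{\sigma(y)}\in\cE_y\subset E$. This vector is congruent to $g_\nu^{\sigma(x)}$ modulo $N_k$. Thus $N_{k+1}\subset E$. This proves the first formula in (\ref{E-formula}), and Lemma~\ref{dim} gives the second.

In particular $E_U$ takes finitely many values $E_1,\dots,E_m$. The sets $U_j=\{x\in U\mid E_U(x)\supset E_j\}$ are open by Prop.~\ref{orbit-prop}(c). We now use cutoff functions, as is done for $\widehat\cD$ in \cite{ntlf}. Choose smooth functions $\phi_j$ that are nonzero exactly on $U_j$. The fields $\phi_je$, with $e$ in a basis of $E_j$, span $E_U$. So $E_U$ is smooth. The orbits partition $U$ into connected integral manifolds, so they are its leaves.

\medskip
\emph{Part 2.} Take $U=\Omega$, and let $O'$ and $E'\subset E$ be as in Prop.~\ref{orbit-prop}(d). Put $A=x'+E'$. Let $X$ be the union of the sets
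$$
\{y\in A\mid z^\sigma_\mu(y)=z^\sigma_\nu(y)=0\},
$$
where $\sigma$ occurs on $O'$ and $\mu\neq\nu$ are hidden neurons. By Lemma~\ref{transv}(a), the linear forms defined by $g^\sigma_\mu$ and $g^\sigma_\nu$ are independent on $\cD^\sigma\subset E'$. So $X$ is a finite union of affine subspaces of codimension two in $A$, and $A\setminus X$ is connected and dense in $A$.

Suppose first that the boundary of $O'$ in $A$ lies in $X$. Then $O'\supset A\setminus X$. For $\nu\in V_1$ the function $z_\nu$ is affine and non constant on $A$, again by Lemma~\ref{transv}(a). Its zero set in $A$ has codimension one, so it meets $O'$. Hence every row of $W_1$ lies in $E'$. Since $E\subset R$ by (\ref{E-formula}), we get $E=R\supset\cF_x$.

Otherwise $O'$ has a boundary point $y\in A\setminus X$. As $O'$ is open in $A$ and closed in $\Omega$, we have $y\notin\Omega$. So some hidden layer $k$ has at most one positive neuron at $y$. Choose a pattern $\sigma$ occurring along a sequence in $O'$ that converges to $y$. By continuity $z_\nu(y)=z^\sigma_\nu(y)$ for all hidden $\nu$, and $z_\nu(y)\ge0$ for $\nu\in\sigma_k$. At most one of these numbers is zero, because $y\notin X$. Thus $|\sigma_k|\le2$.

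Since $O'$ lies in the closure of $O$, (\ref{near}) gives a point $x''\in O$ with $\sigma(x'')\subset\sigma$. Then $a_k(x'')=2$. By Lemma~\ref{dim}, both $\cD_{x''}$ and $\cF_{x''}$ have dimension two, so they coincide. Now Lemma~\ref{switch} and (\ref{E-formula}) give
$$
\cF_x\subset\cF_{x''}+N^{\sigma(x'')}(T)=\cD_{x''}+N^{\sigma(x'')}(T)=E.
$$
In both cases, the lower bound on the dimension follows from Lemma~\ref{dim}.

\medskip
\emph{Part 3.} Let $\cD'$ and $\cE'$ refer to the second network. The two networks share $\Omega$, $Z(y)$, $\cF_y$ and the gradients of the hidden neurons. By part 2,
$$
\cE'_y\subset\cF_y+\cE_y\subset E_\Omega(y)\qquad(y\in\Omega).
$$
By (\ref{usc}) and Prop.~\ref{orbit-prop}(a), each $y\in\Omega$ is therefore the centre of a ball with two properties: $\cD'\subset E_\Omega(y)$ on the ball, and two points of the ball that differ by a vector of $E_\Omega(y)$ lie on the same $\cD$-orbit. Cut a $\cD'$-horizontal path into finitely many pieces, each contained in such a ball. The ends of each piece lie on one $\cD$-orbit. So each $\cD'$-orbit is contained in a $\cD$-orbit, and the converse holds by symmetry.

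\medskip
\emph{Part 4.} By genericity $W_1$ has rank $\min(d,n_1)$. If $n_1<d$, the set where all neurons of $V_1$ are inactive is nonempty and contains a line, contrary to the hypothesis. Hence $R=\R^d$.

For $x\in U$, take $O'$ and $E'$ from Prop.~\ref{orbit-prop}(d), and put $A=x'+E'$. We have $\dim A\geq\dim\cD_{x'}\ge2$, so $A\setminus K$ is connected and equals $O'$. As in part 2, each $\nu\in V_1$ vanishes on a hyperplane of $A$. This hyperplane is unbounded, so it meets $O'$. Thus $E_U(x)\supset E'\supset R=\R^d$. All orbits are therefore open, and $U$ is connected.
\end{proof}

The first consequence is local: where the rank is constant, non smoothness rules out even topological leaves.

\begin{corollary}\label{local-cor}
Under the hypotheses of Thm.~\ref{main}, let $x\in\Omega$ and let $U$ be a small enough open neighbourhood of $x$. Then
$$
\dim O_U(x)=\min_{0\le k\le L+1}\bigl(a_k(x)+|Z(x)_{<k}|\bigr).
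$$
If $\cD$ has constant rank $\rho$ near $x$ and is not smooth near $x$, this number exceeds $\rho$. In that case no topological submanifold of dimension $\rho$ contains all the horizontal paths in $U$ starting at $x$.
\end{corollary}

\begin{proof}
For small $U$ we have $T=Z(x)$ in (\ref{E-formula}), so $E_U(x)=\cE_x$. In the second case, $\cE_x$ contains two different subspaces of dimension $\rho$, by (\ref{usc}). The orbit then contains a disc of dimension $\rho+1$.
\end{proof}

The second consequence is global. Its proof uses the sign symmetry argument of Wendel \cite{wendel}.

\begin{corollary}\label{gauss}
Let $d\ge2$ and $C\ge3$. Let the weights be independent centred nondegenerate Gaussians. Let the biases be either all zero, or further independent variables of the same kind. With probability at least
$$
1-\sum_{k=1}^L(n_k+1)\,2^{d-n_k}\prod_{j=1}^k(2n_j+1)^d,
$$
any two points of $\R^d$ are joined by a horizontal path.
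\end{corollary}

For equal widths $n$, the error is at most $L(2n+1)^{dL+1}2^{d-n}$. This is exponentially small in $n$ once $n\geq c\,dL\log(dL)$, for an absolute constant $c$.

\begin{proof}
The weights are almost surely generic. A family of $n$ affine functions on $\R^d$ has at most $\sum_{i\le d}2^i\binom ni\le(2n+1)^d$ sign vectors in $\{+,0,-\}^n$. By induction on the layers, $z^k$ has at most $\prod_{j\le k}(2n_j+1)^d$ sign vectors.

Suppose the biases are Gaussian. Almost surely, for every $\sigma$, no $d+1$ of the functions $z^\sigma_\nu$, $\nu\in V_k$, have a common zero. So each sign vector of $z^k$ has $m\geq n_k-d$ nonzero entries. Multiplying the rows of $(W_k,b_k)$ by independent uniform signs preserves their law. After this operation, a given sign vector has at most one positive entry with probability $(m+1)2^{-m}\le(n_k+1)2^{d-n_k}$. A union bound gives $\Omega=\R^d$ with the stated probability, and Thm.~\ref{main}(4) applies.

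Suppose the biases are zero. The image of $h^{k-1}$ lies in finitely many linear subspaces of dimension at most $d$. Almost surely, no $d$ rows of $W_k$ annihilate the same nonzero vector in one of them. The same estimate thus applies at all points with $h^{k-1}(x)\ne0$, and gives $\Omega=\R^d\setminus\{0\}$ by induction on $k$. This set is one orbit. To reach the origin, join $x\neq0$ to $x/2$ and concatenate the copies of this path scaled by $2^{-j}$, $j\ge0$. They are horizontal, because $\cD$ is invariant under dilations, and their total length is finite.
\end{proof}

The lower bound in Thm.~\ref{main}(2) is attained on a nonempty open set of weights.

\begin{example}\label{sharp}
Let $n_1\le d$ and $2\le a\le\min_kn_k$. Take zero biases, and let $W_2,\dots,W_L$ have positive entries. Choose $W_1$ so that $G=W_1W_1^T$ satisfies
$$
G_{ii}>2,\qquad G_{ij}<0\ \ (i\neq j),\qquad\sum_{j\ne i}|G_{ij}|<1 .
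$$
Symmetric matrices with these properties are positive definite, so such $W_1$ exist and have independent rows. Choose $x$ with $z^1_i(x)=1$ for $i\le a$ and $z^1_i(x)=-1$ for $i>a$. Then $x\in\Omega$ and $\min\{d,a_1(x),\dots,a_L(x)\}=a$.

A horizontal path from $x$ has the form $x+W_1^Tu(t)$ with $u(0)=0$, and $u_i$ is constant on every interval where $z^1_i<0$. We claim that at all times $u_i>-1$ for $i\le a$ and $u_i=0$ for $i>a$. Let $t_0$ be the supremum of the times up to which this holds. At $t_0$ all $u_j\geq-1$, and for $i>a$ we have $u_i=0$, hence
$$
z_i^1\le-1+\sum_{j\ne i}|G_{ij}|<0 .
$$
So $u_i=0$ near $t_0$ for $i>a$. If $u_i(t_0)=-1$ for some $i\le a$, then $z^1_i\le1-G_{ii}+\sum_{j\neq i}|G_{ij}|<0$ at $t_0$. Then $u_i=-1$ also shortly before $t_0$, which is impossible. The claim thus holds at and near $t_0$, hence on the whole path. So the orbit has dimension at most $a$, and exactly $a$ for generic weights.
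\end{example}

\begin{remark}
The hypothesis $C\geq3$ is needed. For $C=2$, consider a wall separating two different constant line fields, both transverse to it. The orbits in a small ball centred on the wall are one dimensional, and those crossing it are broken lines.
\end{remark}

\section{Conclusions}

For a generic ReLU classifier, smoothness of the DIM distribution is decided at each point by the first bottleneck of the network. In rank at least two, the jumps of the distribution across the walls produce new directions, as Lie brackets do for smooth distributions. The distribution $\widehat\cD\subset\cD$ of \cite{ntlf} has leaves of dimension at most $C-1$, but horizontal paths can leave them. The distribution $E_\Omega\supset\cD$ has leaves that contain the horizontal paths in $\Omega$, and they do not depend on the number of classes. So the existence of horizontal paths between data points does not by itself place them on a manifold of dimension $C-1$.

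Our genericity argument uses fully connected layers, and does not cover the convolutional networks of the experiments in \cite{gf,tf}. We also give no explicit bound on the length of horizontal paths. Valid images may well be much closer to each other than to noisy ones in the horizontal distance, and this seems a natural quantity to study next.

\appendix

\section{Generic weights and the smoothness criterion}\label{gen-app}

We first describe the effect of switching neurons. This lemma holds for all weights.

\begin{lemma}\label{switch}
Let $T$ be a set of hidden neurons, and let $\sigma,\tau$ be patterns that agree outside $T$. For $1\le k\le L+1$,
$$
N^\sigma(T_{<k})=N^\tau(T_{<k}),\qquad g^\sigma_\nu-g^\tau_\nu\in N^\sigma(T_{<k})\quad(\nu\in V_k).
$$
Moreover $N^\sigma(T)$, $\cD^\sigma+N^\sigma(T)$ and $\cF^\sigma+N^\sigma(T)$ are unchanged when $\sigma$ is replaced by $\tau$.
\end{lemma}

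\begin{proof}
The two displayed statements are clear for $k=1$. Together, for a given $k$, they imply the first one for $k+1$. Modulo this common space $N^\sigma(T_{<k+1})$, the sums (\ref{rec}) for $\nu\in V_{k+1}$ reduce to sums over $\sigma_k\setminus T=\tau_k\setminus T$, whose terms are congruent. This gives the second statement for $k+1$. The last assertion follows, since $\cF^\sigma$ is spanned modulo $N^\sigma(T)$ by the $g^\sigma_\nu$ with $\nu\in\sigma_L\setminus T$.
\end{proof}

From now on the weights are generic. To show that a determinant of Def.~\ref{gen-def} is nonzero, it suffices to find one choice of weights, a \emph{witness}, for which it is nonzero. Through Gram determinants, this applies to the linear independence of any family of vectors $g^\sigma_\nu$.

We regard a pattern as a directed graph, with all edges from each layer to the next. The \emph{path weights} of a family of vertex-disjoint paths starting in $V_0$ are $1$ on the edges of these paths and $0$ elsewhere. If the paths lie in $\sigma$, then with these weights $g^\sigma_\nu=e_i$ for every $\nu$ on the path starting at the input $i$. The link between generic ranks and disjoint paths used in the next lemma is classical, see \cite{lind}.

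\begin{lemma}\label{dim}
For every pattern $\sigma$ and every set $T$ of hidden neurons,
$$
\dim\bigl(\cD^\sigma+N^\sigma(T)\bigr)=\min_{0\le k\le L+1}\bigl(|\sigma_k\cup T_k|+|T_{<k}|\bigr),\qquad
\dim\cF^\sigma=\min_{0\le k\le L}|\sigma_k| .
$$
If no $\sigma_k$ is empty, then $g^\sigma_\nu\neq0$ for every neuron $\nu$.
\end{lemma}

\begin{proof}
For the first formula we may assume $T\subset\sigma$, by Lemma~\ref{switch}. By (\ref{rec}), the space in question lies in $N^\sigma(\sigma_k\cup T_{<k})$ for each $k$. This gives the upper bound.

For the lower bound we use Menger's theorem \cite[Ch.~9]{schrijver}: in a finite directed graph, the largest number of vertex-disjoint paths from one vertex set to another equals the least size of a vertex set meeting all such paths. Let $X$ meet all paths in $\sigma$ from $V_0$ to $T\cup V_{L+1}$. Then $X$ contains a whole layer $\sigma_k$, since otherwise some path to $V_{L+1}$ avoids it. For the least such $k$, it contains $T_{<k}$ for the same reason. So there are at least as many disjoint paths as the stated minimum, and their path weights are a witness.

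Likewise $\cF^\sigma\subset N^\sigma(\sigma_k)$ for $k\le L$, and $\min_{k\le L}|\sigma_k|$ disjoint paths ending in $\sigma_L$ give a witness. For the last assertion, use one path that runs through $\sigma$ and ends at $\nu$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{smooth-thm}]
The rank formula is Lemma~\ref{dim} with $T=\emptyset$. Clearly (c)$\Rightarrow$(b)$\Rightarrow$(a). Write $\sigma,\rho,\kappa$ for the values at $x$.

(a)$\Rightarrow$(c). We start with the continuity argument of \cite[App.~A]{ntlf}. Let $\tau$ be a pattern occurring arbitrarily close to $x$. The spanning fields take values in $\cD^\tau$ along a sequence converging to $x$, so $\cD_x\subset\cD^\tau$. But $\tau\subset\sigma$ by (\ref{near}), so $\dim\cD^\tau\le\dim\cD_x$. Hence $\cD^\tau=\cD_x$. There are finitely many patterns, so (c) follows.

(d)$\Rightarrow$(c). If $\rho=0$, then $\cD=0$ near $x$ by (\ref{near}). In the other case, the patterns near $x$ agree with $\sigma$ in the layers up to $\kappa$. So $\cD_{x'}\subset N^\sigma(\sigma_\kappa)$ for $x'$ near $x$. The first space has dimension $\rho$ and the second has dimension at most $\rho$, so they are equal.

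(c)$\Rightarrow$(d). The rank is constant near $x$, and we may assume $\rho\geq1$. Suppose that $Z(x)_k\ne\emptyset$ for some $k\le\kappa$. Take the least such $k$, and $\nu\in Z(x)_k$. Near $x$, the function $z_\nu$ is affine with gradient $g^\sigma_\nu\ne0$. So there is a pattern $\tau\subset\sigma$ with $\nu\notin\tau$ and $\cD^\tau=\cD^\sigma$. Since $|\tau_\kappa|\geq\rho=|\sigma_\kappa|$, we have $k<\kappa$. Hence $|\sigma_j|>\rho$ for $j\le k$.

Choose $\rho$ disjoint paths in $\tau$ from the inputs $1,\dots,\rho$ to $V_{L+1}$, and a path in $\sigma$ from the input $\rho+1$ to $\nu$ disjoint from them. Take their path weights, and also give weight $1$ to the edge from $\nu$ to the vertex of the first path in layer $k+1$. For these weights $\cD^\tau$ contains $e_1,\dots,e_\rho$, while $\cD^\sigma$ contains $e_1+e_{\rho+1}$. This is a witness for $\dim(\cD^\tau+\cD^\sigma)>\rho$, a contradiction.

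Finally, if $\cD$ is smooth on $\R^d$, then it is constant by (c). Apply (d) at a point where a neuron of $V_1$ vanishes. We get $\rho=0$ or $\kappa=0$, that is, $\cD\equiv0$ or $\cD\equiv\R^d$. The converse is clear.
\end{proof}

The last lemma describes the position of $\cD$ relative to the walls.

\begin{lemma}\label{transv}
Let $\sigma$ be a pattern with $|\sigma_k|\geq2$ for $0\le k\le L+1$, and let $\nu$ be a hidden neuron.
\begin{enumerate}
\item[(a)] For every hidden $\mu\ne\nu$, the vectors $J_\sigma g^\sigma_\mu$ and $J_\sigma g^\sigma_\nu$ are linearly independent. Equivalently, the linear forms defined by $g^\sigma_\mu$ and $g^\sigma_\nu$ are independent on $\cD^\sigma$.
\item[(b)] If $\nu\notin\sigma$, then $J_\sigma g^\sigma_\nu$ and $J_{\sigma\cup\{\nu\}}g^\sigma_\nu$ are linearly independent.
\item[(c)] Let $Y$ be a set of hidden neurons in layers before that of $\nu$, and let $P$ be the orthogonal projection onto $N^\sigma(Y)^\perp$. If $Pg^\sigma_\nu\ne0$, then $J_\sigma Pg^\sigma_\nu\neq0$.
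\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b) the $2\times2$ minors are among the determinants of Def.~\ref{gen-def}, so we only need witnesses.

(a) Assign pairwise independent vectors of the plane $\Span\{e_1,e_2\}$ to the neurons outside $V_0$. Each layer of $\sigma$ has two members whose vectors span this plane. So we can choose weights, layer by layer, for which the assigned vectors are the gradients (\ref{rec}). The rows of $J_\sigma$ then span the plane, and $J_\sigma$ is injective on it.

(b) Take the path weights of two disjoint paths in $\sigma$, from the inputs $1,2$ to the outputs $1,2$. Add an edge of weight $1$ from the first path to $\nu$, and another from $\nu$ to the second path. Then $g^\sigma_\nu=e_1$, and the two vectors are $(1,0,0,\dots)$ and $(1,1,0,\dots)$.

(c) We omit the superscript $\sigma$. Choose a basis $g_{\mu_1},\dots,g_{\mu_q}$ of $N^\sigma(Y)$ with $\mu_i\in Y$, and note that $q<d$. Fix $o\in V_{L+1}$. Form the matrix of scalar products of $g_{\mu_1},\dots,g_{\mu_q},g_o$ with $g_{\mu_1},\dots,g_{\mu_q},g_\nu$. Its determinant is
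$$
\det(g_{\mu_i}\cdot g_{\mu_j})\;(g_o\cdot Pg_\nu).
$$
We obtain a witness by modifying the given weights. Let $\nu\in V_k$. Copy the incoming weights of $\nu$ to a neuron $\nu'\in\sigma_k$, possibly $\nu$ itself. After layer $k$, put weight $1$ on a path in $\sigma$ from $\nu'$ to $o$, and $0$ elsewhere. This preserves $g_\nu$ and the $g_{\mu_i}$, and makes $g_o=g_\nu$. The determinant is then nonzero. Hence it is nonzero for the given weights too, and $g_o\cdot Pg_\nu\ne0$.
\end{proof}

\section{Horizontal paths near the walls}\label{path-app}

We prove Prop.~\ref{orbit-prop}, under the hypotheses of Thm.~\ref{main}. We first deduce it from a local property. We then prove that property by induction on the number of vanishing neurons, using the deduction in the inductive step.

\begin{definition}
A point $y$ is \emph{steerable} if there is a constant $M$ with the following property. Any two points $x,x'$ close enough to $y$, with $x-x'\in\cE_y$, are joined by an admissible path of length at most $M(|x-y|+|x'-y|)$.
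\end{definition}

\begin{observation}\label{off-wall}
For $y\in\Omega$, the space $y+\cE_y$ contains points outside $\cW$ arbitrarily close to $y$. Indeed, near $y$ the set $\cW$ lies in the union of the sets $\{z^\tau_\nu=0\}$, where $\nu\in Z(y)$ and $\tau$ agrees with $\sigma(y)$ outside $Z(y)$. By Lemmas~\ref{switch} and \ref{dim}, each $g^\tau_\nu$ is a nonzero vector of $\cE_y$. So these finitely many sets meet $y+\cE_y$ in proper affine subspaces.
\end{observation}

The next lemma transports directions along an orbit, as in Sussmann's orbit theorem \cite{sussmann}. Here the transport is by translations, which is why the orbits are flat.

\begin{lemma}\label{chain}
If every point of the open set $U\subset\Omega$ is steerable, then statements (a)--(d) of Prop.~\ref{orbit-prop} hold in $U$.
\end{lemma}

\begin{proof}
Besides steerability, we use only (\ref{usc}) and Obs.~\ref{off-wall}. For each $y\in U$ choose an open ball $B_y\subset U$ centred at $y$ on which (\ref{usc}) holds. Take it so small that any two of its points differing by a vector of $\cE_y$ are joined in $U$ by an admissible path of length at most $1$.

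A \emph{chain} with $q$ steps is a sequence $x_0,\dots,x_q$ for which there are $y_1,\dots,y_q\in U$ with
$$
x_{i-1},x_i\in B_{y_i},\qquad x_i-x_{i-1}\in\cE_{y_i}.
$$
A small translate of a chain is again a chain. A horizontal path in $U$ can be cut into finitely many pieces, each inside some $B_y$. By (\ref{usc}), the cutting points form a chain.

Conversely, the ends of a chain with $q$ steps are joined in $U$ by an admissible path of length at most $q$. To see this, note that $\cE_{x_i}\subset\cE_{y_i}\cap\cE_{y_{i+1}}$ for $0<i<q$. By Obs.~\ref{off-wall} we can thus move each intermediate point off $\cW$ and still have a chain. We then concatenate admissible paths for the single steps.

(a) Choose $u_1,\dots,u_m\in O$ with $E=\sum_i\cE_{u_i}$. Write each $v\in E$ as $v=\sum_iv_i$, with $v_i\in\cE_{u_i}$ depending linearly on $v$. Fix chains from $x$ to $u_1$, from each $u_i$ to $u_{i+1}$, and from $u_m$ to $y$. Integrating along a horizontal path gives $O\subset x+E$. So we can write $x'=x+\xi$ and $y'=y+\xi+v$, with $\xi\in\R^d$ and $v\in E$ small. In the sequence
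$$
x+\xi\ \to\ u_1+\xi\ \to\ u_1+\xi+v_1\ \to\ u_2+\xi+v_1\ \to\ \cdots\ \to\ u_m+\xi+v\ \to\ y+\xi+v,
$$
each arrow is either a small translate of one of the fixed chains or a single step. The total number of steps does not depend on $x',y'$.

(b) This follows from $O\subset x+E$ and from (a) with $x'=x$.

(c) By (a) with $y=x$, the orbit of a point $x'$ near $x$ contains a neighbourhood of $x'$ in $x'+E$. This orbit lies in $x'+E_U(x')$, so $E\subset E_U(x')$.

(d) The set $\overline O\cap U$ is a union of orbits. Indeed, a chain starting at one of its points has arbitrarily small translates that start, and hence end, in $O$. Choose $x'\in\overline O\cap U$ for which $E'=E_U(x')$ has the least dimension, and let $O'$ be its orbit. By (c), $E'\subset E$.

Let $y\in\overline{O'}\cap U$. Then $E_U(y)\subset E'$ by (c), and equality holds by minimality. By (b), the orbit of $y$ is a neighbourhood of $y$ in $y+E'=x'+E'$, so it meets $O'$. Hence $y\in O'$. Thus $O'$ is connected, open and closed in $U\cap(x'+E')$.
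\end{proof}

\begin{theorem}\label{steer}
Every point of $\Omega$ is steerable.
\end{theorem}

\begin{proof}
Let $y\in\Omega$ and $Z=Z(y)$. We argue by induction on $|Z|$. If $Z=\emptyset$, then $\cD=\cE_y$ near $y$ and straight segments suffice. Otherwise translate $y$ to the origin, and put
$$
\cE=\cE_0,\qquad N=N^{\sigma(0)}(Z),\qquad S=N^\perp .
$$

\emph{The conical model.} Take a ball around $0$ on which the hidden neurons outside $Z$ keep their signs. By induction on the layers, each $z_\nu(x)-z_\nu(0)$ is positively homogeneous on this ball and equals $g_\nu^{\sigma(x)}\cdot x$. Extend the functions $z_\nu$, $\nu\in Z$, homogeneously to $\R^d$, and extend $\sigma(x)$, $Z(x)$, $\cD_x$ and $\cE_x$ so that they are constant along open rays. It suffices to show that $0$ is steerable in this model, because the length bound keeps the paths between points near $0$ inside the ball.

Up to a dilation, the model near any point coincides with the network near a point of $\Omega$. So (\ref{usc}), Obs.~\ref{off-wall} and Lemma~\ref{chain} hold for the model. Its patterns agree outside $Z$, and they satisfy the hypothesis of Lemma~\ref{transv}. By Lemma~\ref{switch}, each such pattern $\tau$ has $N^\tau(Z)=N$ and $\cD^\tau+N=\cE$.

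\medskip
\emph{One wall.} Let $Z=\{\nu\}$, so that $z_\nu(x)=n\cdot x$ with $n=g_\nu^{\sigma(0)}$. Let $J_+,\cD_+$ and $J_-,\cD_-$ be the Jacobian and the distribution on $\{n\cdot x\ge0\}$ and on $\{n\cdot x<0\}$. Let $P$ be the orthogonal projection onto $S=n^\perp$. The rows of $J_+-J_-$ are multiples of $n$, so $PJ_+^T=PJ_-^T$. The vector $J_\pm^Tc$ lies in $S$ exactly when $c\perp J_\pm n$. Hence
$$
\cD_\pm\cap S=PJ_-^T\bigl((J_\pm n)^\perp\bigr).
$$
By Lemma~\ref{transv}(b), $(J_+n)^\perp$ and $(J_-n)^\perp$ are distinct hyperplanes of $\R^{C-1}$. Therefore
\begin{equation}\label{twist}
(\cD_+\cap S)+(\cD_-\cap S)=P\cD_-=\cE\cap S .
\end{equation}

Since $J_\pm n\neq0$, there are $v_\pm\in\cD_\pm$ with $n\cdot v_\pm=1$. Through each point $x$ passes a horizontal broken line, with direction $v_+$ above $S$ and $v_-$ below. It meets $S$ at one point $\pi(x)\in x+\cE$, and $|\pi(x)|$ is at most a constant times $|x|$.

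Let $x\neq x'$ with $x-x'\in\cE$, and put $t=|x|+|x'|$. By (\ref{twist}) we can write $\pi(x')-\pi(x)=u_++u_-$, with $u_\pm\in\cD_\pm\cap S$ depending linearly on the left side. Follow the broken line from $x$ to the level $z_\nu=t$, and move by $u_+$. Follow the new broken line to the level $z_\nu=-t$, and move by $u_-$. We are now on the broken line of $x'$, and we follow it to $x'$. This polygon is admissible, and its length is at most a constant times $t$.

\medskip
\emph{Several walls.} Let $|Z|\geq2$. We will use the following fact. If $\nu\in Z$ and $g^\tau_\nu\cdot\xi=c$ for all patterns $\tau$ of the model, then
\begin{equation}\label{slope}
z_\nu(x+t\xi)=z_\nu(x)+ct\qquad(x\in\R^d,\ t\in\R).
\end{equation}
Indeed, $z_\nu(x+t\xi)-ct$ is continuous in $t$, and its values are among the finitely many numbers $g^\tau_\nu\cdot x$.

In particular, the model is invariant under translations by $S$. If all the $z_\nu$, $\nu\in Z$, vanish at $x$, then $x\perp N^{\sigma(x)}(Z)=N$. So fewer than $|Z|$ neurons vanish at each point of $U=\R^d\setminus S$. By the inductive hypothesis all points of $U$ are steerable, and Lemma~\ref{chain} gives statements (a)--(d) in $U$.

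\smallskip
\emph{Step 1: the orbits in $U$ are the sets $(x+\cE)\setminus S$.} Let $O'$ be a closed orbit as in (d). It is a component of $A\setminus S$, where $A=x'+E'$. Put $\sigma=\sigma(x')$. Two distinct neurons of $Z$ give linear forms that vanish on $S$ and, by Lemma~\ref{transv}(a), are independent on $\cD^\sigma\subset E'$. Hence $\dim N\ge2$, and $A\cap S$ is empty or has codimension at least two in $A$. It follows that $O'=A\setminus S$.

We show by induction on $k$ that $N_k=N^\sigma(Z_{<k})$ lies in $E'$. We have $N_1=0$. Assume $N_k\subset E'$, and let $\nu\in Z_k$ with $g^\sigma_\nu\notin N_k$. Let $P$ now be the orthogonal projection onto $N_k^\perp$. By Lemma~\ref{transv}(c) there is $v\in\cD^\sigma$ with $c=g_\nu^\sigma\cdot Pv\ne0$. The vector $\xi=Pv$ lies in $\cD^\sigma+N_k\subset E'$. Since $\xi\perp N_k$, Lemma~\ref{switch} gives $g_\nu^\tau\cdot\xi=c$ for all patterns $\tau$ of the model.

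By the codimension bound, some line in $A$ with direction $\xi$ misses $S$, and so lies in $O'$. By (\ref{slope}), $z_\nu$ vanishes at a point $u$ of this line. Then $g_\nu^{\sigma(u)}\in\cE_u\subset E'$, and $g_\nu^\sigma\in E'$ by Lemma~\ref{switch}. Thus $N_{k+1}\subset E'$.

We conclude that $E'\supset\cD^\sigma+N=\cE$. Every $\cE_x$ of the model is contained in $\cE$, so by (d) every orbit in $U$ has direction exactly $\cE$. Since $N\subset\cE$ and $\dim N\geq2$, the set $(x+\cE)\setminus S$ is connected. By (b) it is partitioned into relatively open orbits, so it is a single orbit.

\smallskip
\emph{Step 2: the length bound.} Consider the pairs $(x,x')$ with $x-x'\in\cE$ in which both points have norm at most $2$ and distance at least $1/2$ from $S$. They form a compact set. By Step 1 and (a), there is $M_0$ such that each such pair is joined by an admissible path of length at most $M_0$.

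Let $u\in S$, and let $e\in N$ be a unit vector. By invariance under dilations and under translations by $S$, the points $u+te$ and $u+t'e$ are joined by an admissible path of length at most $M_0t$ whenever $0<t/2\le t'\le t$.

Now let $|x|\le1$. Write $x=u+te$ with $u,e$ as above and $0\le t\le1$, and put $\hat x=u+e$. Halving the distance to $S$ repeatedly, with a shorter last step if needed, we join $\hat x$ to $x$ by a horizontal path of length at most $2M_0$. If $t=0$, this takes infinitely many steps. Their total length is finite, so their concatenation, parametrized by arc length, is a horizontal path ending at $x$. If $x\notin\cW$, then $t>0$ and all the points $u+t'e$ with $t'>0$ lie outside $\cW$. In that case the path is a finite polygon meeting $\cW$ in finitely many points.

Finally let $|x|,|x'|\le1$ and $x-x'\in\cE$. Since $N\subset\cE$, the pair $(\hat x,\hat x')$ lies in the compact set above. So $x$ and $x'$ are joined, through $\hat x$ and $\hat x'$, by an admissible path of length at most $5M_0$. By dilation, the origin is steerable with $M=5M_0$.
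\end{proof}

Thm.~\ref{steer} and Lemma~\ref{chain} together prove Prop.~\ref{orbit-prop}.

\end{document}
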